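# ℓ¹ Reconstruction from the Absolute Value of the Frame Coefficients and a Few Signs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Recovering a real signal from the magnitudes of its frame coefficients is equivalent to an $\ell^p$ problem for $p<1$, but the equivalence fails at $p=1$. This note asks how many coefficient signs, at positions that may depend on the signal, are needed to restore it. One sign is free, since the signal is only wanted up to sign. For $N\ge3$, the smallest frame in $\mathbb R^N$ for which one sign always suffices has exactly $\nu(N-1)+1$ vectors, where $\nu$ is McMullen's number from polytope theory. Known bounds place this between $2N$ and $5N/2$. For Gaussian frames of $M$ vectors and $1\le k=o(N)$, we prove that recovery of all signals from $k$ signs has the sharp threshold**
$$M\sim\frac{\sqrt\pi}{4}\,N\sqrt{\frac{R\log R}{\log\log R}},\qquad R=\frac Nk.$$
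**For one fixed signal the threshold is $\frac\pi3N\sqrt{R/\log R}$. The first threshold also solves McMullen's problem asymptotically for uniformly random points of projective space.**

***Index Terms*— frames, phase retrieval, sparse representation, neighborly polytopes**

## I. Introduction

Let the columns $f_1,\dots,f_M$ of a real matrix $F$ span $\mathbb R^N$, and let $P$ be the orthogonal projection onto the range of $F^T$. Balan, Casazza and Edidin showed that $a=|F^Tx|$ determines every $x$ up to sign for generic frames with $M\ge2N-1$, and for no smaller frame [2]. In [1] they recast reconstruction as a sparse representation problem, with
$$A=\begin{bmatrix}I&I\\ I-P&-(I-P)\end{bmatrix},\qquad \alpha=\begin{bmatrix}a\\0\end{bmatrix},\qquad u=\begin{bmatrix}t\\ s\end{bmatrix}.$$

**Theorem 1.1** ([1]): Let $0\le p<1$, and suppose $a$ determines $x\ne0$ up to sign. Then $\|u\|_p$ has exactly two minimizers subject to $Au=\alpha$. In one, $t$ and $s$ are the positive and negative parts of $F^Tx$. In the other they are exchanged. ◇

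They also observed that this is false for $p=1$. Some failure is unavoidable, because a convex problem cannot have exactly two solutions. But the symmetry between the two can be removed at no cost, by declaring one coefficient nonnegative. This deletes one column of $A$. Is that enough to make $\ell^1$ minimization work? If not, how many signs are needed?

The answer involves a problem from another field. McMullen asked for the largest number $\nu(d)$ such that any $\nu(d)$ points in general position in $\mathbb R^d$ can be sent to the vertices of a convex polytope by a projective map that is finite at those points.

**Theorem 1.2** ([3], [4], [5]): For $d\ge2$,
$$2d+1\le\nu(d)<2d+\lceil (d+1)/2\rceil,$$
and $\nu(d)=2d+1$ for $d=2,3,4$. ◇

Larman conjectured that $\nu(d)=2d+1$ for all $d\ge2$. An oriented matroid formulation is given in [6], and a neighborly version is studied in [7]. These works concern extremal configurations. We know of no earlier threshold for random ones.

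The closest work on reconstruction concerns PhaseMax [8], [9], which maximizes the inner product with an anchor vector over $\{y:|F^Ty|\le a\}$. Fixing the $j$th sign amounts to using $\pm f_j$ as the anchor. For a fixed signal and a Gaussian frame, [8, Theorem 3] shows that $O(N^{3/2})$ vectors suffice with an independent random anchor. At fixed redundancy, the exact anchor correlation required is found in [10]. Both results choose the signal before the frame is drawn. A spectral anchor needs only $O(N)$ vectors, so our aim is not to lower that count but to find the limits of the $\ell^1$ problem of [1] itself.

In this note we show that the smallest frame for which one sign suffices is given by McMullen's number. Our main result is the sharp threshold for Gaussian frames, valid for all signals at once and for any number $k=o(N)$ of signs. We also find the threshold for a fixed signal.

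## II. Notations

For $x\in\mathbb R^N$ and $S\subset\{1,\dots,M\}$, consider the problem
$$\min\|u\|_1\quad\text{subject to}\quad Au=\alpha,\qquad\text{and for } j\in S:\ \begin{cases}s_j=0&\text{if }\langle x,f_j\rangle\ge0,\\ t_j=0&\text{if }\langle x,f_j\rangle<0.\end{cases}\tag{1}$$
We say that $S$ *resolves* $x$ if the only solution consists of the positive and negative parts of $F^Tx$. Let $\mathrm{sn}(F,x)$ be the least size of a resolving set, and put $\mathrm{sn}(F)=\max_x\mathrm{sn}(F,x)$. A $k$-set is an index set with $k$ elements. For $\epsilon\in\{\pm1\}^M$ define
$$C_\epsilon=\{z:\epsilon_i\langle z,f_i\rangle\ge0\ \text{for all }i\},\qquad H_S=\{z:\langle z,f_j\rangle=0\ \text{for }j\in S\}.$$

A frame is *full spark* if any $N$ of its vectors are independent. A polytope is *$k$-neighborly* if any $k$ vertices span a proper face. A *Gaussian* frame or matrix has independent standard normal entries.

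Unmarked norms are Euclidean, and logarithms are natural. We write $Z$ for a standard normal variable and $g$ for a standard normal vector. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Positive constants $c$ may depend on the fixed parameters.

We use two published tools.

**(G1)** [12, Proposition 5.34, Corollary 5.35]. A $\lambda$-Lipschitz function of $g$ exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/2\lambda^2}$. For $\ell\le n$, the singular values of an $n\times\ell$ Gaussian matrix lie within $\sqrt\ell+\tau$ of $\sqrt n$ with probability at least $1-2e^{-\tau^2/2}$.

**(G2)** [13, Theorem I]. Let $\Lambda\subset\mathbb R^\ell$ be a closed convex cone with polar $\Lambda^\circ$, and put $D(\Lambda)=\mathbb E\,\mathrm{dist}(g,\Lambda^\circ)^2$. Let $\Gamma$ be an $n\times\ell$ Gaussian matrix with $n<\ell$. With probability at least $1-4e^{-\tau^2/8\ell}$, the cone $\Lambda\cap\ker\Gamma$ is zero if $D(\Lambda)\le n-\tau$, and nonzero if $D(\Lambda)\ge n+\tau$.

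## III. Main Results

**Theorem 3.1:** Let $N\ge3$. The least $M$ for which some frame of $M$ vectors in $\mathbb R^N$ has $\mathrm{sn}(F)=1$ is $\nu(N-1)+1$. ◇

In the next two theorems $F$ is Gaussian, $1\le k=o(N)$, $R=N/k$, and $\gamma>0$ is fixed.

**Theorem 3.2** (all signals): Let
$$M=\Big\lfloor\gamma\,\frac{\sqrt\pi}{4}\,N\sqrt{\frac{R\log R}{\log\log R}}\Big\rfloor .$$

1) If $\gamma<1$, then w.h.p. $\mathrm{sn}(F)>k$.

2) If $\gamma>1$, then w.h.p. $\mathrm{sn}(F)\le k$. More precisely, w.h.p. the following holds for every $x$. Among the indices of the $\lfloor N\log R\rfloor$ largest entries of $|F^Tx|$, one can discard at most $N\log R/(\log\log R)^2$ so that any $k$ of the rest resolve $x$. ◇

**Theorem 3.3** (one signal): Fix $x\ne0$ and let $M=\lfloor\gamma\frac\pi3N\sqrt{R/\log R}\rfloor$. If $\gamma<1$, then w.h.p. $\mathrm{sn}(F,x)>k$. If $\gamma>1$, then w.h.p. the indices of the $k$ largest entries of $|F^Tx|$ resolve $x$. ◇

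All three proofs start from the fact that $\ell^1$ minimization fails when one cone $C_\epsilon$ touches every subspace $H_S$. Theorem 3.2 has two further ingredients. A first moment bound limits the Gaussian width of every short list of points in one cone. A second moment bound produces a signal whose distance from all the hyperplanes $f_i^\perp$ matches that limit.

### A. A geometric criterion

**Lemma 3.4:**

a) If $x\in C_\epsilon$ and $C_\epsilon\cap H_S=\{0\}$, then $S$ resolves $x$. If $x\in C_\epsilon$ has no zero coefficient, the converse holds.

b) $\mathrm{sn}(F)>k$ if and only if there is an $\epsilon$ with $C_\epsilon\cap H_S\ne\{0\}$ for every $k$-set $S$. ◇

**Proof.** The solutions of $Au=\alpha$ are $t=(a+F^Ty)/2$, $s=(a-F^Ty)/2$, with $y\in\mathbb R^N$. For these,
$$\|u\|_1=\sum_i\max(a_i,|\langle y,f_i\rangle|).$$
Hence the minimizers of (1) correspond to the points of
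$$Q_S(x)=\{y:\ |F^Ty|\le a,\ \ x-y\in H_S\},\tag{2}$$
and $S$ resolves $x$ exactly when $Q_S(x)=\{x\}$. In particular, enlarging $S$ or appending vectors to $F$ preserves this property.

Let $x\in C_\epsilon$. If $y\in Q_S(x)$, then $x-y\in C_\epsilon\cap H_S$. Conversely, if all $a_i>0$ and $z\in C_\epsilon\cap H_S$, then $x-\tau z\in Q_S(x)$ for small $\tau>0$. This proves a), and the "only if" part of b).

For the "if" part, choose nonzero $z_S\in C_\epsilon\cap H_S$ and put $x=\sum_Sz_S$. Then $0\le\epsilon_i\langle x-z_S,f_i\rangle\le a_i$ for all $i$. So $x-z_S\in Q_S(x)$, and no $k$-set resolves $x$. Q.E.D.

**Proof of Theorem 3.1.** Let $F$ be full spark, and regard its columns as points in general position in projective space of dimension $d=N-1$. Up to affine equivalence, their images under admissible projective maps are the configurations
$$\{f_i/\langle x,f_i\rangle\}_{i}\ \subset\ \{f:\langle x,f\rangle=1\},$$
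where $x$ has no zero coefficient.

A nonzero $C_\epsilon$ contains such an $x$, since the frame vectors orthogonal to any nonzero vector are independent. For this $x$, a nonzero element of $C_\epsilon\cap H_S$ is the same thing as a supporting hyperplane through the points indexed by $S$. By general position, the points on a supporting hyperplane are the vertices of a simplex. Lemma 3.4 b) therefore gives, for $1\le k\le N-2$,
$$\mathrm{sn}(F)>k\iff\text{some projective image is the vertex set of a $k$-neighborly polytope.}\tag{3}$$
Taking $k=1$ proves the theorem among full spark frames.

The condition in Lemma 3.4 b) is closed in $F$, because there are finitely many $\epsilon$ and the $z_S$ can be taken of unit length. So the frames with $\mathrm{sn}(F)=1$ form an open set. If it is nonempty, it contains a full spark frame. Q.E.D.

### B. Gaussian frames: a single cone

In Parts B–E, $M$ is as in Theorem 3.2 or 3.3. Put
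$$r=M/N,\qquad L=\log r,\qquad \kappa=\sqrt{\pi/2}\;L/r,\qquad \delta_0=\sqrt{2L/R}.$$
In both cases,
$$r\to\infty,\quad L\sim\tfrac12\log R,\quad N/r\to\infty,\quad\log\tbinom Mk=O(k\log R)=o(N/r).\tag{4}$$
In the case of Theorem 3.2, substitution gives
$$\delta_0\sqrt{2\log L}\,/\,\kappa\to\gamma.\tag{5}$$

The function $\psi(\tau)=\mathbb E(Z-\tau)_+^2$ satisfies
$$\psi(\tau)\le\tfrac12e^{-\tau^2/2}\quad(\tau\ge0),\qquad\int_0^\infty\psi=\tfrac13\sqrt{2/\pi}.\tag{6}$$

Fix a unit vector $x$, which we may take to be the first basis vector. Condition on its coefficients, all nonzero, and let $\epsilon$ be their signs. Then $\epsilon_if_i=(a_i,h_i)$, where the $h_i\in\mathbb R^{N-1}$ are independent standard normal vectors.

For a $k$-set $S$, let $v_S$ be the least-norm solution of $\langle v,h_j\rangle=a_j$, $j\in S$. For $i\notin S$ put $b_i=a_i-\langle v_S,h_i\rangle$. Let the columns of $\Gamma$ be the projections of the $h_i$, $i\notin S$, onto the orthogonal complement of $\{h_j:j\in S\}$. This complement has dimension $n=N-1-k$.

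Given the $h_j$ with $j\in S$, the matrix $\Gamma$ is Gaussian, and $b_i=a_i-\|v_S\|\zeta_i$ for a standard normal vector $\zeta$ independent of $\Gamma$. The elements of $H_S$ are $z=(z_0,-z_0v_S-w)$, with $w$ in the complement. For these,
$$z\in C_\epsilon\iff\Gamma^Tw\le z_0b.\tag{7}$$

Define $\Lambda_S=\{\lambda\ge0:\langle\lambda,b\rangle\le0\}\subset\mathbb R^{M-k}$. Its polar is $\{\theta b-\mu:\theta\ge0,\ \mu\ge0\}$, so
$$D(\Lambda_S)=\mathbb E_g\inf_{\theta\ge0}\|(g-\theta b)_+\|^2.\tag{8}$$

**Lemma 3.5:** Fix $\eta\in(0,1)$ and $c_0>0$. Let $\delta>0$, $\rho=c_0\delta$ and $\sigma^2=\delta^2+\rho^2$. Suppose that

i) $\sum_{j\in S}a_j^2\le(1-\eta)^2\delta^2N$ for every $k$-set $S$;

ii) $\sum_i\psi(a_i/\sigma)\le(1-\eta)N\rho^2/\sigma^2$.

Then the conditional probability that some $k$-set resolves $x$ tends to zero, uniformly in $a$ and $\delta$. ◇

**Proof.** Fix $S$. By i) and (G1), $\|v_S\|\le\delta$ except with probability $e^{-cN}$. Given this, set
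$$\Psi(\zeta)=\big(\mathbb E_g\|(g-b/\rho)_+\|^2\big)^{1/2}.$$
This function is $(1/c_0)$-Lipschitz, and $D(\Lambda_S)\le\Psi^2$ by (8). Since $\mathbb E(\sigma Z-a_i)_+^2$ increases with $\sigma$, condition ii) gives $\mathbb E\Psi^2\le(1-\eta)N$. By (G1), $D(\Lambda_S)\le(1-\eta/2)N$ except with probability $e^{-cN}$.

By (G2), we then have $\Lambda_S\cap\ker\Gamma=\{0\}$ except with probability $4e^{-cN/r}$. In that case Farkas' lemma gives a solution of $\Gamma^Tw\le b$. By (7) and Lemma 3.4 a), $S$ does not resolve $x$. A union bound over $S$, using (4), finishes the proof. Q.E.D.

### C. Gaussian frames: all cones at once

Fix $0<\eta\le1/10$, and put $m=\lfloor L/(\log L)^2\rfloor$. Then $m\to\infty$ and $\log m\sim\log L$.

**Lemma 3.6:** W.h.p. the following hold.

a) For every $e\in\mathbb R^N$, fewer than $N$ indices have $|\langle e,f_i\rangle|>3\sqrt L\,\|e\|$.

b) Every $N\times k$ submatrix of $F$ has operator norm at most $(1+\eta)\sqrt N$.

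c) For every unit $x$, at least $N\log R$ indices have $|\langle x,f_i\rangle|\ge(1-\eta)\sqrt{2L}$. ◇

**Proof.** If a) fails, some $N\times N$ submatrix has norm above $3\sqrt{LN}$. By (G1), this has probability at most $2e^{N(L+1)}e^{-(3\sqrt L-2)^2N/2}\to0$. Part b) follows from (G1) and (4).

For c), take a $1/L$-net of the sphere with at most $(3L)^N$ points. At a net point, the number of coefficients of magnitude at least $(1-\eta/2)\sqrt{2L}$ is binomial, with mean at least $Nr^{\eta/2}$ for large $N$. It is at least half its mean, except with probability $\exp(-Nr^{\eta/2}/8)$. So this holds w.h.p. at all net points. By a), moving from the nearest net point to $x$ changes all but $N$ coefficients by at most $3/\sqrt L$. Q.E.D.

For vectors $v_1,\dots,v_m$, put $v_0=0$ and define the Gaussian width
$$\omega(v)=\mathbb E\max_{0\le l\le m}\langle v_l,g\rangle.$$
The next lemma is a width version of the familiar fact that random tessellations have small cells [14], [15]. We need it with the stated constant.

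**Lemma 3.7:** W.h.p. the following holds for every $\epsilon$ and every unit $x\in C_\epsilon$. Every nonzero $z\in C_\epsilon$ has $\langle z,x\rangle>0$. Moreover, if $v_l\perp x$ and $x+v_l\in C_\epsilon$ for $1\le l\le m$, then
$$\|v_l\|<3\kappa\qquad\text{and}\qquad\omega(v)\le(1+\eta)\kappa.\quad\Diamond$$

**Proof.** Let $\mathcal T$ be the set of tuples $(x,v_1,\dots,v_m)$ with $\|x\|=1$, $v_l\perp x$, $\|v_l\|\le3\kappa$ and $\omega(v)>(1+\eta)\kappa$. Measure the distance between two tuples by the largest distance between corresponding components. Let $\mathcal N$ be a maximal $1/(rL)$-separated subset of $\mathcal T$. By comparing volumes,
$$|\mathcal N|\le(1+2rL)^N(1+6\kappa rL)^{mN}=e^{(1+o(1))NL}.\tag{9}$$

Say that $f$ *cuts* a tuple if the numbers $\langle x+v_l,f\rangle$, $0\le l\le m$, include one above $1/r$ and one below $-1/r$. For standard normal $f$, put $U=\max_l\langle v_l,f\rangle$ and $U'=\max_l\langle -v_l,f\rangle$. These are nonnegative, identically distributed, and jointly independent of $\langle x,f\rangle$. The tuple is cut exactly when
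$$-U+1/r<\langle x,f\rangle<U'-1/r.$$
We have $\Pr(0<Z<\tau)\ge(\tau-\tau^3/6)/\sqrt{2\pi}$ for $\tau\ge0$, and $\mathbb EU^3\le27m\kappa^3=o(\kappa)$. So the probability of a cut is at least
$$\sqrt{2/\pi}\,\big(\omega(v)-o(\kappa)\big)-1/r\ \ge\ (1+\eta/2)L/r$$
for large $N$.

Put $\mu=(1+\eta/2)NL$ and $n_0=(m+1)N=o(\mu)$. By Chernoff's bound, a given tuple is cut by at most $n_0$ frame vectors with probability at most
$$e^{-\mu}(e\mu/n_0)^{n_0}=e^{-(1-o(1))\mu}.$$
By (9), w.h.p. every tuple of $\mathcal N$ is cut by more than $n_0$ frame vectors.

Now take any tuple of $\mathcal T$ and a nearest tuple of $\mathcal N$. Corresponding points $x+v_l$ differ by at most $2/(rL)$. By Lemma 3.6 a), for all but $n_0$ indices, all $m+1$ inner products change by at most $6/(r\sqrt L)<1/r$. Hence some $f_i$ takes strictly opposite signs at two of the points $x+v_l$. So no tuple of $\mathcal T$ has all its points in one cone.

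It remains to remove the restriction on the norms. Suppose $x,x+v\in C_\epsilon$ with $v\perp x$ and $\|v\|\ge3\kappa$. By convexity we may shrink $v$ to length $3\kappa$. The tuple $(x,v,0,\dots,0)$ then has width $3\kappa/\sqrt{2\pi}>(1+\eta)\kappa$, which was just excluded.

Finally, suppose a nonzero $z\in C_\epsilon$ has $\langle z,x\rangle\le0$. Then $v=z-\langle z,x\rangle x$ lies in $C_\epsilon$ and is orthogonal to $x$. It is nonzero because $C_\epsilon$ contains no line. Thus $x+\tau v\in C_\epsilon$ for all $\tau>0$, contradicting the norm bound. Q.E.D.

**Lemma 3.8:** Suppose each $v_l$, $1\le l\le m$, has distance at least $\Delta>0$ from the span of its predecessors. Then $\omega(v)\ge(1-o(1))\Delta\sqrt{2\log m}$ as $m\to\infty$. ◇

**Proof.** Put $X_l=\langle v_l,g\rangle$ and $Y=\Delta\sqrt{2\log m}$, and fix a small $\beta>0$. Given its predecessors, $X_l$ is normal with variance at least $\Delta^2$. So $X_1,\dots,X_m$ all lie in a prescribed interval of length $2(1-\beta)Y$ with probability at most
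$$\Pr\big(|Z|\le(1-\beta)\sqrt{2\log m}\big)^m\to0.$$
Since $X_0=0$, if $\max X_l-\min X_l\le2(1-2\beta)Y$, then all $X_l$ lie in one of $O(1/\beta)$ such intervals fixed in advance. This event therefore has probability tending to zero. The expectation of $\max X_l-\min X_l$ is $2\omega(v)$, and $\beta$ is arbitrary. Q.E.D.

### D. Proof of Theorem 3.2

**(1) The case $\gamma>1$.** Choose $\eta$ so small that $\gamma(1-2\eta)>(1+\eta)^2$, and assume the conclusions of Lemmas 3.6 and 3.7. Every set resolves $x=0$, so by scaling take $\|x\|=1$. Choose $C_\epsilon\ni x$, and let $J$ index the $\lfloor N\log R\rfloor$ largest magnitudes.

Suppose that, whichever $mN$ or fewer indices are discarded from $J$, some $k$-set of the rest fails to resolve $x$. We construct $v_1,\dots,v_m$ violating Lemma 3.7.

Given $v_1,\dots,v_{l-1}$, let $\Pi$ be the orthogonal projection onto their span. Apply Lemma 3.6 a) to an orthonormal basis of this span. It shows that at most $mN$ indices have $\|\Pi f_j\|>3\sqrt{mL}$. Discard them, and choose a $k$-set $S$ of the remaining indices of $J$ that does not resolve $x$.

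By Lemmas 3.4 a) and 3.7, $C_\epsilon\cap H_S$ contains a point $x+v_l$ with $v_l\perp x$ and $\|v_l\|<3\kappa$. Put $f=-\sum_{j\in S}\epsilon_jf_j$. By Lemma 3.6,
$$\langle v_l,f\rangle=\sum_{j\in S}a_j\ge(1-\eta)k\sqrt{2L},\qquad\|f\|\le(1+\eta)\sqrt{kN}.$$
Also $|\langle\Pi v_l,f\rangle|\le9\kappa k\sqrt{mL}=o(k\sqrt L)$. Therefore, for large $N$,
$$\|v_l-\Pi v_l\|\ge\frac{1-2\eta}{1+\eta}\,\delta_0.$$

Lemma 3.8 and (5) now give
$$\omega(v)\ge(1-o(1))\frac{1-2\eta}{1+\eta}\,\gamma\kappa>(1+\eta)\kappa,$$
a contradiction. Since $mN\le N\log R/(\log\log R)^2$ for large $N$, and more than $k$ indices of $J$ remain, part 2) follows.

**(2) The case $\gamma<1$.** Choose $\eta>0$ so small that
$$\theta_0:=\frac{(1-\eta)^4}{\gamma^2(1+\eta^2)}>1,$$
and let
$$E=\{\xi:\ (1-\eta)\kappa\le|\xi|\le\sqrt{2L}\},\qquad p_0=\Pr(Z\in E).$$
Since $\Pr(|Z|>\sqrt{2L})=o(1/r)$, we have $1-p_0\le(1-\eta+o(1))L/r$.

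Define a *planted* frame as follows. Draw a uniform unit vector $x$. Then draw independent standard normal $f_i$, conditioned on $\langle x,f_i\rangle\in E$. We show that no $k$-set resolves $x$ in this model, and then that planted and Gaussian frames are asymptotically indistinguishable. The second step is a second moment argument of the kind used for symmetric perceptrons [16].

*The planted signal is not resolved.* Given $x$ and its coefficients, the $h_i$ of Part B are still independent and standard normal, so Lemma 3.5 applies. Take $\delta=\delta_0/(1-\eta)$ and $c_0=\eta$. Condition i) holds because $a_i\le\sqrt{2L}$.

For ii), put $T=(1-\eta)\kappa/\sigma$. By (5), $T^2/2=(\theta_0+o(1))\log L$. For large $N$, the density of $a_i$ is at most one and vanishes below $\sigma T$. Thus (6) gives
$$\mathbb E\sum_i\psi(a_i/\sigma)\le M\sigma e^{-T^2/2}\le M\kappa L^{-\theta_0+o(1)}=NL^{1-\theta_0+o(1)}=o(N).$$
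By Markov's inequality, ii) holds w.h.p. Hence a planted frame has $\mathrm{sn}(F)>k$ w.h.p.

*The two laws are close.* The density of the planted law with respect to the Gaussian law is
$$W(F)=p_0^{-M}\,\Pr\nolimits_x\big(\langle x,f_i\rangle\in E\ \text{for all }i\big).$$
Since $\mathbb EW=1$, the total variation distance tends to zero if $\mathbb EW^2\to1$.

Let $V(q)$ be the covariance of $1_E(Z)$ and $1_E(Z')$, where $Z,Z'$ are jointly standard normal with correlation $q$. Then
$$\mathbb EW^2=\mathbb E\big(1+V(q)/p_0^2\big)^M,\tag{10}$$
where $q$ is now the inner product of two independent uniform unit vectors.

Because $E$ is symmetric, its Hermite expansion gives $V(q)=\sum_{l\ge1}c_lq^{2l}$ with $c_l\ge0$. Put $\vartheta=L^3/r$ and $q_0=\sqrt{1-\vartheta^2}$. At correlation $q_0$ the joint normal density is at most $1/(2\pi\vartheta)$. So
$$V(q_0)\le\Pr(Z\notin E,\ Z'\notin E)\le\frac{2\kappa^2}{\pi\vartheta}+2\Pr(|Z|>\sqrt{2L})=o(1/r).$$

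For $|q|\le q_0$, the power series gives $V(q)\le V(q_0)q^2/q_0^2$. Hence $MV(q)/p_0^2\le\beta_NNq^2$, where $\beta_N\to0$. The even moments of $\sqrt N q$ are at most those of $Z$. So this range contributes at most $(1-2\beta_N)^{-1/2}\to1$ to (10).

The variable $1-q^2$ has the $\mathrm{Beta}(\frac{N-1}2,\frac12)$ law, so
$$\Pr(|q|>q_0)\le\vartheta^{N-1}=e^{-(1-o(1))NL}.$$
On this range we use $V(q)\le V(1)=p_0(1-p_0)$, which bounds the integrand by $e^{(1-\eta+o(1))NL}$. The contribution tends to zero.

Thus $\mathbb EW^2\to1$, and part 1) follows. Q.E.D.

### E. Proof of Theorem 3.3

Take $\|x\|=1$, and let $S$ index the $k$ largest $a_i$. Put $\delta_1=\sqrt{3\log R/R}$, so that $r\delta_1\to\gamma\pi/\sqrt3$. In probability,
$$\sum_{j\in S}a_j^2\sim2k\log(M/k)\sim N\delta_1^2.\tag{11}$$
Indeed, let $\tau^2=2\log(M/k)$. For each fixed $\eta>0$, w.h.p. at least $k$ magnitudes exceed $(1-\eta)\tau$. In the other direction, $\mathbb E\sum_i(a_i^2-\tau^2)_+=O(k)$.

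If $\sigma$ is a deterministic quantity of order $\delta_1$, then (6) and Chebyshev's inequality give, in probability,
$$\sum_i\psi(a_i/\sigma)\sim\frac{2}{3\pi}M\sigma.\tag{12}$$
Here the terms are independent and bounded, and the mean is of order $N$.

**(1) The case $\gamma<1$.** Choose $\eta$ with $\gamma<(1-\eta)^3$. Apply Lemma 3.5 with $\delta=\delta_1/(1-\eta)^2$ and $c_0=\sqrt2$, so that $\rho^2/\sigma^2=2/3$. Condition i) holds w.h.p. by (11). The sum in ii) is asymptotic to $\frac23\gamma N/(1-\eta)^2$ by (12), so ii) also holds w.h.p.

**(2) The case $\gamma>1$.** By (11) and (G1), $\|v_S\|/\delta_1\to1$ in probability. For each fixed $\theta>0$, we claim that
$$\frac1N\|(g-\theta b/\delta_1)_+\|^2\ \longrightarrow\ \frac{2\gamma}{3\sqrt3}\,\frac{(1+\theta^2)^{3/2}}{\theta}\tag{13}$$
in probability.

Given $a$ and $v_S$, the entries $g_i-\theta b_i/\delta_1$ are independent normals with means $-\theta a_i/\delta_1$ and a common variance tending to $1+\theta^2$. The conditional mean of the left side therefore has the stated limit, by (12) and monotonicity in the variance. The omitted indices in $S$ contribute only $O(k/N)$. The conditional variance is $O(N^{-2}\sum_ie^{-ca_i^2/\delta_1^2})$, which tends to zero in probability. This proves (13).

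The left side of (13) is convex in $\theta$. The right side has a strict minimum, equal to $\gamma$, at $\theta=1/\sqrt2$. Pointwise convergence of convex functions is locally uniform, so the infimum over $\theta\ge0$ tends to $\gamma$ in probability. By (8), w.h.p. $D(\Lambda_S)\ge\frac{1+\gamma}2N$. Then (G2) gives, w.h.p., a nonzero $\lambda\in\Lambda_S\cap\ker\Gamma$. Almost surely its support has at least $n+1$ elements.

Suppose $z\in C_\epsilon\cap H_S$ is nonzero. By Lemma 3.7, w.h.p. $z_0>0$. By (7),
$$0\le\langle\lambda,z_0b-\Gamma^Tw\rangle=z_0\langle\lambda,b\rangle\le0.$$
So $z$ is orthogonal to $f_i$ for every $i$ in the support of $\lambda$, as well as for $i\in S$. These are at least $N$ vectors of an almost surely full spark frame, a contradiction. By Lemma 3.4 a), $S$ resolves $x$. Q.E.D.

### F. Remarks and consequences

*Remark 1:* When $\mathrm{sn}(F)=1$, no side information is needed. For each $j$, minimize $\|u\|_1$ subject to $Au=\alpha$ and $s_j=0$. This is problem (1) for $x$ or for $-x$. By (2), the magnitudes determine $\pm x$, so any output with $|t-s|=a$ is correct, and at least one $j$ gives such an output.

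For a Gaussian frame as in Theorem 3.2 with $k=1$ and $\gamma>1$, a single program nearly always suffices. Choose $j$ uniformly among the $\lfloor N\log N\rfloor$ largest magnitudes. W.h.p. over the frame, this succeeds for each signal with probability $1-O((\log\log N)^{-2})$.

*Remark 2:* Unlike injectivity, success is not generic at any size. Let $f_i=(1,\tau_i,\dots,\tau_i^{N-1})$ with distinct $\tau_i$, and let $2k\le N-1$. The nonnegative polynomials $\prod_{j\in S}(\tau-\tau_j)^2$ show that $\mathrm{sn}(F)>k$ for every $M$. This persists under small perturbations, because the right side of (3) depends only on the signs of the maximal minors of $F$.

*Remark 3:* In sparse nonnegative recovery, neighborliness is the condition for $\ell^1$ minimization to succeed [11]. By (3), here it is the condition for failure.

*Remark 4:* The critical anchor correlation in [10] is $\sqrt{1-(\pi/r)/\tan(\pi/r)}$, which behaves like $\pi/(\sqrt3\,r)$ for large $r$. That formula is proved for fixed $r$, but extrapolating it predicts the constant of Theorem 3.3 for $k=1$. The threshold for all signals is larger by a factor of order $\log R/\sqrt{\log\log R}$.

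The first corollary combines Theorems 1.2 and 3.1.

**Corollary 3.9:** For $N\ge3$, the least size of a frame with $\mathrm{sn}(F)=1$ lies between $2N$ and $2N-2+\lceil N/2\rceil$. It equals $2N$ for $N=3,4,5$. It equals $2N$ for every $N\ge3$ if and only if Larman's conjecture holds.

The second follows from (3) and Theorem 3.2, since appending vectors cannot increase $\mathrm{sn}(F)$.

**Corollary 3.10:** Fix $k\ge1$ and $\eta>0$, and put
$$M^*=\frac{\sqrt\pi}4\,d^{3/2}\sqrt{\frac{\log d}{k\log\log d}}.$$
Draw $M>d$ independent uniform points in real projective $d$-space. As $d\to\infty$, the probability that some projective image of them is the vertex set of a $k$-neighborly polytope tends to one if $M\le(1-\eta)M^*$, and to zero if $M\ge(1+\eta)M^*$.

## IV. Conclusions

The failure of the sparse formulation at $p=1$ is not caused by the sign symmetry alone. Once that symmetry is removed, the remaining obstruction is a cone $C_\epsilon$ that touches every frame hyperplane. The smallest frames without such a cone have linear size, given exactly by McMullen's number. We have not determined that number. Gaussian frames need $\frac{\sqrt\pi}4N^{3/2}\sqrt{\log N/\log\log N}$ vectors asymptotically, and Theorem 3.2 gives the sharp trade between frame size and known signs whenever the number of signs is $o(N)$.
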